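# Trivially Perfect Completion via Spreading Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of adding the fewest edges to a graph so that it becomes trivially perfect, that is, the ancestor graph of a rooted forest. To our knowledge, no subpolynomial approximation ratio was known for the number of added edges. We give a randomized $O(\sqrt{\log n})$-approximation. More precisely, the ratio is $O(\alpha_n+\log\log n)$, where $\alpha_n$ is the ratio available for sparsest vertex cuts. We start from the layered spreading metrics that Roy and Pokutta introduced for hierarchical clustering. The new ingredients are a spreading constraint that counts only the non-neighbors of a vertex, and a procedure that rounds a whole range of layers at once while losing $O(\log\log n)$. If edges may also be deleted at a price $b\ge 1$, we obtain a ratio of $O(\log n\log\log n)$, independent of $b$. Both results carry over to flipping entries of a binary matrix so that it admits a perfect phylogeny. Finally, we deduce from a recent theorem of Bonnet that no constant ratio is possible for the insertion-only problems unless P = NP.

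## 1 Introduction

A *completion problem* asks for the fewest edges whose addition puts a graph into a prescribed class. The best studied classes correspond to width parameters: chordal graphs to treewidth, interval graphs to pathwidth, and *trivially perfect* graphs to treedepth (see [BFPP16]). A trivially perfect graph, also called a quasi-threshold graph, records a hierarchy. Its vertices form a rooted forest, and two of them are adjacent when one is an ancestor of the other.

The same question arises in phylogenetics. A binary matrix of taxa against characters has a *perfect phylogeny* when the supports of its columns form a laminar family. Observed matrices rarely do, so one looks for the cheapest set of entries to flip [CEFS06]. In single-cell tumor sequencing most errors are missed mutations. Flips from 1 to 0 are then either forbidden [SA+20] or priced above flips from 0 to 1.

The difficulty in these problems is that only the changes are counted. A graph with $\Theta(n^2)$ edges may need a single new one, and an approximation of the total size of the supergraph then says nothing. In this work we approximate the number of added edges within $O(\sqrt{\log n})$.

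### 1.1 Related Work

Trivially Perfect Completion is NP-hard, by a variant of the reduction of Yannakakis [Yan81]. It has mostly been studied in parameterized complexity, where it has a polynomial kernel [Guo07] and a subexponential algorithm [DFPV15]. Counting only added edges can make approximation hopeless: $C_4$-free completion has no $\mathrm{poly}(\mathrm{OPT})$-approximation unless P = NP [BCKP18]. For chordal completion, Natanzon, Shamir and Sharan [NSS00] achieve the ratio $8\,\mathrm{OPT}$. Chen et al. [CEFS06] proved the flip problems NP-hard and gave an approximation whose ratio is linear in the largest number of ones in a column.

Counting all edges of the supergraph gives the average depth of an elimination forest. This is a vertex analogue of the clustering cost of Dasgupta [Das16]; see [HBBPT21]. Roy and Pokutta [RP16] approximate Dasgupta's cost by writing one spreading metric [ENRS00] for each cluster size $t$ and rounding the layers from the top down. Charikar and Chatziafratis [CC17] obtain $O(\sqrt{\log n})$ by charging recursive cuts to the layers of the optimum. Szyfelbein [Szy25] obtains that ratio for the vertex analogue. These analyses tolerate a constant-factor change in every cluster size, which in our problem would cost $\Omega(|E|)$ added edges.

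We use both the layered relaxation of [RP16] and the charging of [CC17]. Lemma 4.1 combines the random partition of Calinescu, Karloff and Rabani [CKR04] with an idea from private and replicable median computation [BNS13, ILPS22]: agree first on a scale, then on a point. Lemma 5.1 is a randomized form of Seymour's sphere growing [Sey95], with exponential radii as in [Bar96]. Ailon and Charikar [AC11] applied Seymour's technique to nested layers earlier.

### 1.2 Contribution

We first describe trivially perfect supergraphs, up to a factor of two in cost, by a height function on the vertices. This gives a layered LP in which each vertex pays only for the layers above its own degree. Its spreading constraint lets the rounding stretch the gap between height and degree while leaving the degree untouched.

We then round the LP with a loss of $O(\alpha_n+\log\log n)=O(\sqrt{\log n})$ (Theorem 4.6). We extend the relaxation to priced deletions (Theorem 5.2) and transfer both results to perfect phylogenies (Corollary 6.2). Appendix A excludes constant ratios for the insertion-only problems.

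## 2 Preliminaries

Let $G=(V,E)$ have $n\ge4$ vertices. Components can be treated separately, so we assume that $G$ is connected. We write $N[v]$ for the closed neighborhood of $v$, and put $N[C]=\bigcup_{v\in C}N[v]$ and $D(v)=|N[v]|$. These always refer to the input graph. Logarithms are to base 2.

For a rooted forest $T$ on $V$, let $T[v]$ consist of $v$ and its descendants. The *ancestor graph* of $T$ joins each vertex to its proper descendants. Trivially perfect graphs are exactly the ancestor graphs, and exactly the graphs with no induced $P_4$ or $C_4$ [Gol78]. We call $T$ an *elimination forest* of $G$ if its ancestor graph contains $G$. The number of added edges is then
$$\operatorname{cost}(T)=\sum_{v\in V}\bigl|T[v]\setminus N[v]\bigr| ,$$
and $\mathrm{OPT}$ denotes its minimum. We fix an optimal supergraph $H^*$ and let $\varphi(v)$ be the number of added edges at $v$. Thus $\sum_v\varphi(v)=2\,\mathrm{OPT}$.

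**Lemma 2.1.** *If $H$ is trivially perfect and $C$ is connected in $H$, then some $v\in C$ satisfies $N_H[C]=N_H[v]$.*

*Proof.* Take $v\in C$ of least depth in the forest. Every edge leaving $T[v]$ ends in a proper ancestor of $v$, so $C\subseteq T[v]$. Hence $N_H[C]$ contains only vertices of $T[v]$ and ancestors of $v$. ∎

A *vertex cut* of a graph is a partition $(A,S,B)$ of its vertices with no edge between $A$ and $B$, and with $A\cup S$ and $B\cup S$ nonempty. Its *ratio* is $|S|/(|A\cup S|\,|B\cup S|)$.

**Theorem 2.2** ([FHL08]). *In a graph with at most $n$ vertices, a vertex cut whose ratio is within $\alpha_n=O(\sqrt{\log n})$ of the minimum can be found in randomized polynomial time.*

Repetition makes the failure probability exponentially small, and we ignore it below. We use the theorem in the following standard form.

**Lemma 2.3.** *Let $K\subseteq V$ and $s\ge|K|$. Suppose that for some $Y^*\subseteq K$ every component of $G[K]-Y^*$ has at most $13s/16$ vertices. Without knowing $Y^*$, we can find $Y\subseteq K$ with $|Y|\le256\,\alpha_n|Y^*|$ such that every component of $G[K]-Y$ has at most $7s/8$ vertices.*

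*Proof.* Start with $Y=\emptyset$. While $G[K]-Y$ has a component $M$ with $|M|>7s/8$, apply Theorem 2.2 to $G[M]$. This gives a cut $(A,S,B)$ with $|A|\le|B|$, and we add $S$ to $Y$. Since $M$ is connected, $S\neq\emptyset$. The next large component, if there is one, lies in $B$. So the sets $A\cup S$ from different rounds are disjoint.

We compare with a cut $(A^*,S^*,B^*)$ of $G[M]$ in which $S^*=Y^*\cap M$. If some component of $G[M]-S^*$ has at least $s/16$ vertices, take it as $A^*$. Otherwise add components to $A^*$ until $|A^*\cup S^*|\ge s/16$, which leaves $|A^*|<s/8$. In both cases $|A^*\cup S^*|$ and $|B^*\cup S^*|$ are at least $s/16$, so this cut has ratio at most $256|Y^*|/s^2$. Therefore $|S|\le256\,\alpha_n|Y^*|\,|A\cup S|/s$. Summing over the rounds proves the bound. ∎

## 3 Height Functions and Elimination Forests

In [RP16] a hierarchy is encoded by an ultrametric. Here a function on the vertices plays that role.

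**Definition 3.1.** A function $h:V\to\{1,\dots,n\}$ is a *height function* if $|N[C]|\le\max_{v\in C}h(v)$ for every connected set $C$ of $G$. Its *excess* is $\sum_v(h(v)-D(v))$.

Taking $C=\{v\}$ shows that $h(v)\ge D(v)$.

**Lemma 3.2.** *The least excess of a height function lies between $\mathrm{OPT}$ and $2\,\mathrm{OPT}$.*

*Proof.* By Lemma 2.1, $h(v)=|N_{H^*}[v]|=D(v)+\varphi(v)$ is a height function. Its excess is $2\,\mathrm{OPT}$.

Conversely, given $h$, make a vertex of greatest height the root, remove it, and recurse on the components. In the resulting elimination forest each $T[v]$ is connected and has $v$ as a highest vertex. Hence $|T[v]\setminus N[v]|\le|N[T[v]]|-D(v)\le h(v)-D(v)$. ∎

For each vertex $v$ and integer $t\ge0$ we introduce a variable $x^t_v$, intended to be 1 when $h(v)>t$. We regard $x^t$ as a length function on the vertices. Let $d_t(u,v)$ be the least length of a $u$–$v$ path in $G$, both ends included, and let $d_t(v,A)=\min_{u\in A}d_t(v,u)$. The function $d_t$ is symmetric and satisfies the triangle inequality. Our relaxation is

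$$\min\ \sum_{v\in V}\gamma_v,\qquad\text{where }\gamma_v=\sum_{t\ge D(v)}x^t_v, \tag{LP-height}$$

subject to

$$1\ge x^t_v\ge x^{t+1}_v\ge0\qquad\text{for all }v,t, \tag{1}$$

$$x^t_v=1\ \text{ for }t<D(v),\qquad x^t_v=0\ \text{ for }t\ge n, \tag{2}$$

$$\sum_{i\in S}d_t(v,N[i])\ \ge\ |S|-(t-D(v))\qquad\text{for all }v,\ t\ge D(v),\ S\subseteq V\setminus N[v]. \tag{3}$$

For $t\ge n$ the right side of (3) is nonpositive, so only the layers $t<n$ matter.

**Lemma 3.3.** *LP-height has value at most $2\,\mathrm{OPT}$ and can be solved in polynomial time.*

*Proof.* Given a height function $h$, let $x^t_v$ indicate that $h(v)>t$. The objective equals the excess, and (1) and (2) hold. Consider (3), and note that all distances are integers. If $x^t_v=1$, every distance from $v$ is at least 1. Otherwise let $C$ be the component of $v$ among the vertices of height at most $t$. Then $d_t(v,N[i])=0$ only for $i\in N[C]$. Since $N[v]\subseteq N[C]$ and $|N[C]|\le t$, at most $t-D(v)$ such vertices $i$ lie outside $N[v]$. This proves (3), and Lemma 3.2 gives the bound.

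Constraint (3) stands for one linear inequality for each choice of paths. We separate these by computing shortest paths and testing $S=\{i\notin N[v]:d_t(v,N[i])<1\}$. The ellipsoid method then applies. ∎

Rearranging (3) gives the form in which we will mostly use it.

**Lemma 3.4.** *Let $t\ge D(v)$ and $S\subseteq V\setminus N[v]$. If $d_t(v,N[i])\le1/2$ for all $i\in S$, then $|S|\le2(t-D(v))$.*

## 4 Rounding the LP Relaxation

Fix an optimal solution $x$, and define the *level* of $v$ as
$$\ell(v)=\min\{t:x^t_v\le1/18\}.$$
Then $D(v)\le\ell(v)\le n$ and
$$\ell(v)-D(v)\le18\gamma_v. \tag{4}$$

We build the forest from the top, shrinking the current vertex set by a constant factor in each step. If no vertex is adjacent to most of the set, a balanced separator is affordable. Otherwise we grow one ball in each layer around such a vertex. A vertex must be paid for if it lies on the boundary of any of these balls, so the balls have to be chosen together. The next lemma does this. In it, $p(t)$ should be read as a distance from the center in layer $t$, and $\lambda(p)$ as the first layer whose ball contains the point.

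**Lemma 4.1.** *Let $1\le\tau\le n$, and let $\mathcal P$ be a finite family of nonincreasing functions $p:\{\tau,\dots,n\}\to[0,1]$ with $p(n)=0$. In polynomial time we can choose random labels $\lambda(p)\in\{\tau,\dots,n\}$ such that:*

1. *$p(\lambda(p))\le1/3$;*
2. *$p(t)\le1/6$ implies $\lambda(p)\le t$;*
3. *if $\mathcal S\subseteq\mathcal P$ has diameter at most $y$ in the maximum norm, then $\lambda$ is nonconstant on $\mathcal S$ with probability at most $\beta y$, where $\beta=O(\log\log n)$.*

*Proof.* We measure distances by $\Delta(p,p')=36\|p-p'\|_\infty$. For real $r\le3$ let
$$q_p(r)=\min\{t:p(t)\le1/4-r/36\}.$$
This is nondecreasing in $r$. If $\Delta(p,p')\le\delta$ and $r+\delta\le3$, then
$$q_p(r)\le q_{p'}(r+\delta). \tag{5}$$
For $0\le r\le3$ let $J_p(r)=\{q_p(-r),\dots,q_p(r)\}$. Properties 1 and 2 say exactly that $\lambda(p)\in J_p(3)$.

Let $\nu_p(r)$ be the largest $k$ such that $J_p(r)$ contains a multiple of $2^k$, so that $0\le\nu_p(r)\le\log n$. Under the hypotheses of (5) we have $J_p(r)\subseteq J_{p'}(r+\delta)$, and hence $\nu_p(r)\le\nu_{p'}(r+\delta)$.

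We choose the labels in three steps. The random choices are independent of each other and are shared by all $p$.

* **(a) Scale.** Group the functions into classes $C_k=\{p:\nu_p(3/2)=k\}$. Order the nonempty classes uniformly at random, and draw $R$ uniformly from $[0,1/2]$. Let $k_p$ be the index of the first class within distance $R$ of $p$. Some $p'$ with $\Delta(p,p')\le1/2$ has $\nu_{p'}(3/2)=k_p$. Therefore $\nu_p(1)\le k_p\le\nu_p(2)$.
* **(b) Cell.** Draw $\sigma$ uniformly from $[-1,1]$. Let $g_p$ be the largest multiple of $2^{k_p}$ that is at most $q_p(\sigma)$.
* **(c) Endpoint.** Draw $r$ uniformly from $[2,3]$. Set $\lambda(p)=g_p$ if $q_p(-r)\le g_p$, and $\lambda(p)=g_p+2^{k_p}$ otherwise.

In the first case of (c), $q_p(-3)\le g_p\le q_p(1)$, so $\lambda(p)\in J_p(3)$. In the second case $g_p$ lies below $J_p(2)$. That interval contains $q_p(\sigma)$ and some multiple of $2^{k_p}$, so it contains $g_p+2^{k_p}$. This proves Properties 1 and 2.

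For Property 3, put $\delta=36y$ and fix $p_0\in\mathcal S$. We may assume $\delta\le1$.

In step (a), sort the classes by their distances $a_1\le a_2\le\cdots$ from $\mathcal S$. Suppose that $k_p$ is nonconstant on $\mathcal S$. Consider the first class in the random order that lies within distance $R$ of $\mathcal S$, and say it is the $j$-th in the sorted list. Then $R\in[a_j,a_j+\delta)$, and this class precedes the $j-1$ classes listed before it. The probability of this event is at most $2\delta/j$. There are at most $1+\log n$ classes, so step (a) splits $\mathcal S$ with probability $O(\delta\log\log n)$.

Next suppose that $k_p=k$ throughout $\mathcal S$, but that $g_p$ is nonconstant. Then $q_p(\sigma)<m\le q_{p'}(\sigma)$ for some $p,p'\in\mathcal S$ and some multiple $m$ of $2^k$. By (5),
$$q_{p_0}(\sigma-\delta)<m\le q_{p_0}(\sigma+\delta).$$
The event $|\sigma|>1-\delta$ has probability $\delta$. Outside it, $m\in J_{p_0}(1)$. Since $\nu_{p_0}(1)\le k$, this interval contains at most one multiple of $2^k$, so $m$ does not depend on $\sigma$. The displayed inequalities then confine $\sigma$ to an interval of length $2\delta$. So step (b) splits $\mathcal S$ with probability at most $2\delta$.

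Finally suppose that $k_p$ and $g_p=g$ are both constant on $\mathcal S$. If step (c) splits $\mathcal S$, then (5) gives $q_{p_0}(-r-\delta)\le g<q_{p_0}(-r+\delta)$. This has probability at most $2\delta$. ∎

We now set up one step of the recursion. Let $U$ be a connected set of size $s\ge2$, and put $U_t=\{v\in U:\ell(v)\le t\}$.

**Definition 4.2.** A *hub at layer $t$* is a vertex $c\in U_t$ with $|N[c]\cap U_t|\ge3s/4$. If some layer has a hub, let $\tau$ be the least such layer and fix a hub $c$ at layer $\tau$. A vertex $v\in U$ is *heavy* if $|N[v]\cap U|>s/4$, and *light* otherwise. For a light vertex $v$ put
$$t_v=D(v)+\lfloor s/4\rfloor,\qquad y_v=x^{t_v}_v .$$
The *profile* of an edge $e=vw$ of $G[U]$ is
$$p_e(t)=\min\{1/2,\ d_t(c,v),\ d_t(c,w)\},\qquad\tau\le t\le n.$$

Distances are still measured in all of $G$. By (1) and (2), profiles are nonincreasing and vanish at $t=n$.

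**Lemma 4.3.** *Suppose that a hub exists.*

1. *If $v$ is heavy and $t\ge\max\{\tau,\ell(v)\}$, then $d_t(c,v)\le1/6$.*
2. *If $v$ is light, $e$ is an edge at $v$, and $\tau\le t\le t_v$, then $p_e(t)\ge1/2-y_v$.*
3. *If $v$ is light, the profiles of the edges at $v$ have diameter at most $y_v$.*

*Proof.* For the first claim, $N[v]\cap U$ and $N[c]\cap U_\tau$ have total size greater than $s$, so they share a vertex $w$. Each of $c,w,v$ has length at most $1/18$ in layer $t$.

For the second claim, let $S=(N[c]\cap U)\setminus N[v]$, so that $|S|\ge s/2$. Every $i\in S$ has $c\in N[i]$. Constraint (3) in layer $t_v$ therefore gives $|S|\,d_{t_v}(v,c)\ge|S|-s/4$, and so $d_{t_v}(c,v)\ge1/2$. For $w\in N[v]$ and $t\le t_v$ it follows that
$$d_t(c,w)\ge d_{t_v}(c,w)\ge d_{t_v}(c,v)-y_v\ge1/2-y_v.$$

This also proves the third claim in the layers $t\le t_v$. In a layer $t>t_v$, every edge $vw$ satisfies
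$$d_t(c,v)-x^t_v\le\min\{d_t(c,v),d_t(c,w)\}\le d_t(c,v),$$
and $x^t_v\le y_v$ by (1). ∎

**Algorithm 1: Build($U$), for a connected set $U$ of size $s$.**

1. If $s=1$, return the single vertex.
2. If no layer has a hub, set $Z=P=\emptyset$, $K=U$ and $\lambda\equiv n$, and go to step 6.
3. Label the edges of $G[U]$ by applying Lemma 4.1 to their profiles.
4. Let $Z$ be the set of light vertices $v$ such that $y_v>1/18$, or such that two edges at $v$ have different labels. Give every other light vertex the common label $\lambda(v)$ of its edges. Give every heavy vertex the label $\lambda(v)=\max\{\tau,\ell(v)\}$.
5. Let $P$ be the set of heavy vertices of level at least $\tau$. Let $K=\{v\in U\setminus(Z\cup P):\lambda(v)=\tau\}$.
6. Compute $Y\subseteq K$ by Lemma 2.3 with parameter $s$.
7. Form a downward path that lists $Z\cup Y$ first and then $P$ in order of nonincreasing level.
8. For each component $C$ of $G[U]-(Z\cup Y\cup P)$, let $\lambda(C)$ be the common label of its vertices. Attach Build($C$) below the last path vertex that lies in $Z\cup Y$ or has level at least $\lambda(C)$.

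**Lemma 4.4.** *Algorithm 1 is well defined and returns an elimination tree of $G[U]$. Every component in step 8 has at most $7s/8$ vertices, and*
$$|Y|\le256\,\alpha_n\,\bigl|\{v\in U:\varphi(v)>s/16\}\bigr|. \tag{6}$$

*Proof.* We first show that $|N[v]\cap K|<3s/4$ for all $v\in K$. If there is no hub, this holds because $U_n=U$. Otherwise, by the minimality of $\tau$, it suffices to show $K\subseteq U_{\tau-1}$. Heavy vertices of $K$ have level below $\tau$ by definition. A light vertex $v\in K$ has $y_v\le1/18$, so $\ell(v)\le t_v$. An edge $e$ at $v$ has label $\tau$, so $p_e(\tau)\le1/3<1/2-y_v$. Lemma 4.3(2) gives $t_v<\tau$, as required.

Let $Y^*=\{v\in K:\varphi(v)>s/16\}$. By Lemma 2.1, each component $C$ of $G[K]-Y^*$ contains a vertex $v$ with $C\subseteq N_{H^*}[v]$. Hence $|C|\le|N[v]\cap K|+\varphi(v)<13s/16$. So Lemma 2.3 applies and gives (6). If there is no hub, the remaining claims are immediate.

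Suppose that there is a hub. By Lemma 4.3(1) and Lemma 4.1(2),
$$\text{every edge at a heavy vertex }v\text{ has label at most }\lambda(v). \tag{7}$$
Adjacent light vertices outside $Z$ have equal labels. A heavy vertex outside $P$ has label $\tau$, and by (7) so do its light neighbors outside $Z$. Thus $\lambda$ is constant on each component $C$ in step 8.

If $\lambda(C)=\tau$, then $C\subseteq K\setminus Y$ and $|C|\le7s/8$. If $\lambda(C)>\tau$, then all vertices of $C$ are light. The hub $c$ is heavy and has label $\tau$, so by (7) the set $C$ avoids $N[c]$. Hence $|C|\le s/4$.

Finally, consider an edge from $w\in C$ to $v\in P$. If $w$ is light, (7) gives $\lambda(C)\le\ell(v)$. If $w$ is heavy, then $\lambda(C)=\tau\le\ell(v)$. So $C$ is attached at or below each of its neighbors on the path. It has at least one such neighbor, because $U$ is connected and $C\ne U$. Induction on $s$ completes the proof. ∎

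**Lemma 4.5.** *A vertex $v$ placed in $P$ satisfies $|T[v]\setminus N[v]|\le36\gamma_v$ in the output tree $T$.*

*Proof.* Let $t=\ell(v)$. Every descendant $i$ of $v$ has label at most $t$. If $i$ is heavy, then $d_t(c,i)\le1/6$. If $i$ is light, then an edge $e$ at $i$ has $p_e(t)\le1/3$ by Lemma 4.1(1). In both cases $d_t(c,N[i])\le1/3$. Since $v$ is heavy, $d_t(v,c)\le1/6$, and so $d_t(v,N[i])\le1/2$. Now apply Lemma 3.4 and (4). ∎

We can now bound the total cost.

**Theorem 4.6.** *Build($V$) runs in polynomial time and returns an elimination tree $T$ with*
$$\mathbb E[\operatorname{cost}(T)]\le O(\alpha_n+\log\log n)\cdot\mathrm{OPT}=O(\sqrt{\log n})\cdot\mathrm{OPT}.$$

*Proof.* Each call places at least one vertex, so there are at most $n$ calls. By Lemma 4.5, the vertices placed in the sets $P$ cost at most $36\sum_v\gamma_v$ in total. A vertex placed in $Z\cup Y$ by a call of size $s$ costs at most $s$.

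Fix a vertex $v$, and let $s_1,s_2,\dots$ be the sizes of the calls that contain it. By Lemma 4.4, $s_{k+1}\le7s_k/8$. So in every execution and for every $a\ge0$,
$$\sum_{k:\,s_k<a}s_k\le8a. \tag{8}$$
By (6) and (8), the sets $Y$ cost at most
$$256\,\alpha_n\sum_v\ \sum_{k:\,s_k<16\varphi(v)}s_k\ \le\ 256\cdot128\,\alpha_n\sum_v\var\phi(v)=O(\alpha_n)\,\mathrm{OPT}.$$

It remains to bound the sets $Z$. Condition on the history up to a call in which $v$ is light. By Lemmas 4.1(3) and 4.3(3), $v$ enters $Z$ with probability at most $(18+\beta)y_v$. For $\rho\in(0,1)$ let $m(\rho)$ be the number of layers $t\ge D(v)$ with $x^t_v>\rho$, so that $\int_0^1m(\rho)\,d\rho=\gamma_v$. By (1), we have $x_v^{D(v)+\lfloor s/4\rfloor}>\rho$ exactly when $s<4m(\rho)$. Hence (8) gives
$$\sum_ks_k\,x_v^{D(v)+\lfloor s_k/4\rfloor}=\int_0^1\sum_{k:\,s_k<4m(\rho)}s_k\;d\rho\ \le\ 32\gamma_v .$$
The sets $Z$ therefore have expected cost at most $32(18+\beta)\sum_v\gamma_v$. Since $\sum_v\gamma_v\le2\,\mathrm{OPT}$ by Lemma 3.3, the theorem follows. ∎

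## 5 Generalized Cost Function

We now allow deletions at a price $b\ge1$, which is part of the input. The goal is a trivially perfect graph $H$ on $V$ that minimizes
$$\operatorname{cost}_b(H)=|E(H)\setminus E|+b\,|E\setminus E(H)|.$$
Let $\mathrm{OPT}_b$ denote the minimum.

We give each edge a length $z_e\in[0,1]$, the same in all layers, and write $z(v)=\sum_{e\ni v}z_e$. The distance $d_t$ now counts both the vertices and the edges of a path. Let $d^\circ_t(v,i)=d_t(v,i)-x^t_i$ be the distance with the last vertex left out. The relaxation minimizes $\sum_v\gamma_v+b\sum_ez_e$ subject to (1), (2) and
$$\sum_{i\in S}d^\circ_t(v,i)\ge|S|-(t-D(v))-z(v)\qquad\text{for all }v,\ t\ge D(v),\ S\subseteq V\setminus N[v]. \tag{9}$$
It can be solved as in Lemma 3.3.

Its value is at most $2\,\mathrm{OPT}_b$. To see this, take an optimal $H$ and put $h(v)=|N_H[v]|$. Let $z$ indicate the deleted edges, and let $x^t_v$ indicate that $t<\max\{h(v),D(v)\}$. Then $\gamma_v$ is at most the number of added edges at $v$, which bounds the objective.

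For (9) we may assume $x^t_v=0$. Let $C$ be the component of $v$ in the subgraph of $H$ induced by $\{u:h(u)\le t\}$. Every $i$ with $d^\circ_t(v,i)=0$ lies in $N_H[C]$. This set has at most $t$ elements by Lemma 2.1, and at least $D(v)-z(v)$ of them lie in $N[v]$. So (9) holds.

The price of a deletion does not shrink with the size of the current set, so (8) no longer helps. We instead cut layer by layer. Call vertices and edges *elements*, and write $\operatorname{len}_t(a)$ for the length of an element $a$ in layer $t$. *Cutting* an element removes it from the graph. An edge that disappears together with an endpoint does not count as cut.

**Lemma 5.1.** *There is a randomized polynomial-time procedure that visits the layers $t=n-1,\dots,0$ and cuts elements so that:*

1. *after layer $t$, any two vertices $u,v$ of a remaining component, possibly equal, satisfy $d_t(u,v)\le1/2$;*
2. *an element $a$ is cut in some layer $t'\ge t$ with probability $O(\log n\log\log n)\cdot\operatorname{len}_t(a)$.*

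*Proof.* In layer $t$, first cut every remaining vertex with $x^t_v>1/8$. Then, while some component $C$ contains vertices $u,v$ with $d_t(u,v)>1/2$, carve it as follows.

The balls of radius $1/4$ around $u$ and $v$ are disjoint. So we may assume that $B(r)=\{w\in C:d_t(u,w)\le r\}$ satisfies $|B(1/4)|\le|C|/2$. Put $m=\lceil\log\log n\rceil+1$, and for $0\le j\le m$ let
$$r_j=\frac18+\frac j{8m},\qquad L_j=\log\frac{|C|}{|B(r_j)|}.$$
Since $u\in B(1/8)$, all $L_j$ lie in $[1,\log n]$. Hence some $j<m$ has $L_j\le2L_{j+1}$. Draw $R\in[r_j,r_{j+1}]$ with density proportional to $e^{-\mu R}$, where $\mu=16mL_j\ln2$.

Define the *start* $\operatorname{st}(w)=d_t(u,w)-x^t_w$ of a vertex, and $\operatorname{st}(ww')=\min\{d_t(u,w),d_t(u,w')\}$ of an edge. Cut every element $a$ of the component with
$$\operatorname{st}(a)\le R<\operatorname{st}(a)+\operatorname{len}_t(a).$$
For an edge $ww'$ with $w\in B(R)$ and $w'\notin B(R)$, either the edge or $w'$ is cut. So the carving disconnects $B(R)$ from the rest of $C$. The procedure therefore terminates after polynomially many carvings, and Property 1 holds.

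Fix an element $a$ of the component being carved, and put $\varepsilon=e^{-\mu/(8m)}=2^{-2L_j}\le1/4$. On its support, the density of $R$ at $r$ equals $\mu\bigl(\Pr[R\ge r]+\varepsilon/(1-\varepsilon)\bigr)$. Hence this carving cuts $a$ with probability at most
$$\mu\operatorname{len}_t(a)\bigl(\Pr[R\ge\operatorname{st}(a)]+2\varepsilon\bigr). \tag{10}$$

Let $\Phi$ be the logarithm of the number of vertices in the component of $a$, and let $\Phi=0$ once $a$ is gone. If $R\ge\operatorname{st}(a)$, then $a$ is gone or lies inside $B(r_{j+1})$, so $\Phi$ drops by at least $L_{j+1}\ge L_j/2$. Otherwise $a$ is gone or its component avoids $B(r_j)$. In every case $\Phi$ drops by at least $2^{-L_j}\ge L_j\varepsilon$. So (10) is at most $64m\operatorname{len}_t(a)$ times the expected drop of $\Phi$.

The drops total at most $\log n$, and $\operatorname{len}_{t'}(a)\le\operatorname{len}_t(a)$ for $t'\ge t$. Thus carvings in the layers $t'\ge t$ cut $a$ with probability at most $64m\log n\cdot\operatorname{len}_t(a)$. The threshold rule cuts $a$ in these layers only if $\operatorname{len}_t(a)>1/8$, and then this bound exceeds 1. ∎

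**Theorem 5.2.** *For every $b\ge1$ we can find in polynomial time a random trivially perfect graph $H$ with $\mathbb E[\operatorname{cost}_b(H)]\le O(\log n\log\log n)\cdot\mathrm{OPT}_b$.*

*Proof.* Apply Lemma 5.1 to an optimal fractional solution, performing the cuts one at a time. Every vertex is eventually cut, since $x^0\equiv1$. When $v$ is cut, make it an ancestor of all other vertices in its current component. This defines a forest $T$, and we let $H$ be its ancestor graph.

An edge that is never cut belongs to $H$. So the deletions have expected cost $O(\log n\log\log n)\cdot b\sum_ez_e$.

Suppose that $v$ is cut in layer $t<n-1$. Then $T[v]$ lay within one component after layer $t+1$. Property 1 gives $x^{t+1}_v\le1/2$, so $t+1\ge D(v)$. Constraint (9) with $S=T[v]\setminus N[v]$ now gives
$$|T[v]\setminus N[v]|\le2(t+1-D(v))+2z(v).$$
This inequality is trivial for $t=n-1$. The quantity $t+1-D(v)$ counts the layers $t''$ with $D(v)\le t''\le t$. By Property 2, its expectation is $O(\log n\log\log n)\cdot\gamma_v$. Finally, $\sum_v2z(v)\le4b\sum_ez_e$. Adding these bounds proves the theorem. ∎

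## 6 Perfect Phylogenies

Let $M$ be a binary matrix with $r$ rows and $c$ columns, and identify each column with its set of ones. We want to make the columns laminar, meaning that any two are nested or disjoint. A flip from 0 to 1 costs 1, and a flip from 1 to 0 costs $b\in[1,\infty]$. Let $k$ be the optimal cost.

Put $W=c\cdot\max\{r,c\}$. Let $G_M$ be the bipartite graph with one vertex $a_j$ for each column $j$ and $W$ copies of each row $i$. The copies of $i$ are adjacent to $a_j$ exactly when $M_{ij}=1$. For $b=\infty$ we read $\operatorname{cost}_b$ as the completion cost.

**Lemma 6.1.** *We have $Wk\le\mathrm{OPT}_b(G_M)\le W(k+1)$. Moreover, a solution of cost $F$ for $G_M$ can be turned in polynomial time into a solution for $M$ of expected cost at most $F/W$.*

*Proof.* Take an optimal laminar matrix. Arrange its nonempty columns in a forest by inclusion, breaking ties by index. Attach the copies of each row as leaves below the lowest column containing that row, and leave all other vertices isolated. This costs at most $Wk+c^2\le W(k+1)$.

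Conversely, let $H$ be a solution of cost $F$. Pick one copy of each row uniformly at random. If two picked copies are adjacent in $H$, return the all-ones matrix, which costs at most $rc\le W$. Otherwise return the adjacency matrix in $H$ between the picked copies and the columns.

This matrix is laminar. Suppose instead that row $i$ lies in columns $j$ and $j'$, that row $i'$ lies in $j$ but not $j'$, and that row $i''$ lies in $j'$ but not $j$. If $a_j$ and $a_{j'}$ are adjacent, then $i'a_ja_{j'}i''$ is an induced $P_4$ of $H$. If they are not, then $i'a_j\,i\,a_{j'}$ is one.

An edit between a row copy and a column is reproduced with probability at most $1/W$. An added edge between copies of two rows is picked with probability $1/W^2$, and then costs at most $W$. So the expected cost is at most $F/W$. This also proves the lower bound. ∎

The case $k=0$ can be recognized directly, and $k+1\le2k$ otherwise. Theorems 4.6 and 5.2 therefore give the following.

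**Corollary 6.2.** *Let $n=r+c$. The least number of flips from 0 to 1 that gives a perfect phylogeny has a randomized $O(\sqrt{\log n})$-approximation. If flips from 1 to 0 are allowed at any price $b\ge1$, there is a randomized $O(\log n\log\log n)$-approximation.*

## 7 Discussion

Suppose that $M$ is the vertex–edge incidence matrix of a graph and that $b=\infty$. Then $k$ equals the optimal Dasgupta cost of that graph minus twice its number of edges. An $o(\sqrt{\log n})$ ratio in Theorem 4.6 would therefore improve the bound of [CC17] for unweighted hierarchical clustering. In the other direction, any better algorithm for vertex cuts improves Theorem 4.6, down to a ratio of $O(\log\log n)$.

We do not know whether the $\log\log n$ term is needed, or whether $O(\sqrt{\log n})$ is attainable for every $b\ge1$. The method also does not settle chordal completion. It relies on the fact that a vertex pays for every non-neighbor below it in the forest, which is false for chordal supergraphs.

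## A Hardness of Finding an Optimal Completion

We use the following result from a preprint of Bonnet, which in turn rests on [Ope26]. Nothing in Sections 2–6 depends on it. For a rooted binary tree whose leaves are the vertices of a graph, let $E_u$ be the set of edges whose two ends have lowest common ancestor $u$.

**Theorem A.1** ([Bon26, Lemmas 3 and 4, Proposition 6]). *There are constants $C,\delta>0$ with the following property. For every fixed integer $a\ge1$, a polynomial-time reduction maps each 3-CNF formula to a cubic graph $\Gamma$ on $r$ vertices and an integer $\sigma\ge1$ such that:*

* *if the formula is satisfiable, some rooted binary tree with leaf set $V(\Gamma)$ has $\sum_u|E_u|\le C\sigma$ along every root-to-leaf path;*
* *otherwise, at least $\delta a\sigma\,p(1-p)$ edges leave every set $S\subseteq V(\Gamma)$, where $p=|S|/r$.*

**Corollary A.2.** *Trivially Perfect Completion, and the least number of flips from 0 to 1 that gives a perfect phylogeny, are both NP-hard to approximate within any constant.*

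*Proof.* Let $M$ be the incidence matrix of $\Gamma$, with one column for each edge, and let $k$ be its optimum for $b=\infty$.

Suppose that the formula is satisfiable. Enlarge each edge of $E_u$ to the set of leaves below $u$. These sets are laminar. Summing their sizes leaf by leaf gives $k\le C\sigma r$.

Suppose that the formula is unsatisfiable, and take any laminar family of supersets of the edges. Its maximal members among those of size at most $r/2$, together with the remaining singletons, partition $V(\Gamma)$. Some union $S$ of parts has $r/3\le|S|\le2r/3$. At least $2\delta a\sigma/9$ edges leave $S$, and the superset of each has more than $r/2$ elements. For large $a$ this number of edges forces $r\ge8$, so
$$k\ge\frac{2\delta a\sigma}{9}\Bigl(\frac r2-2\Bigr)\ge\frac{\delta a\sigma r}{18}.$$

The gap $\delta a/(18C)$ can be made arbitrarily large. Lemma 6.1 transfers it to Trivially Perfect Completion on $G_M$, up to a factor of two. ∎
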